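# Horizon-Free Error Bounds for the Linear Programming Approach to Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound of de Farias and Van Roy for approximate linear programming multiplies a weighted maximum-norm fitting error by at least the horizon $1/(1-\alpha)$. We prove two bounds for the same linear program, each containing theirs as a special case. The first needs no additional hypotheses. The second, for integer state vectors, allows the fitting error to be measured in an $L^p$ norm. For networks of $d$ queues with shift-invariant bases and state-relevance weights spread over the scale of the horizon, it bounds the relative error by a constant times the best relative $L^p$ error raised to the power $p/(2p+d)$. The constant depends on neither the discount factor nor the basis, and for $p\ge 2d$ it is absolute. We show that the exponent is optimal.

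## 1 Introduction

Stochastic control problems of realistic size have too many states for the optimal cost-to-go function $J^*$ to be tabulated. Approximate linear programming, introduced by Schweitzer and Seidmann [14], replaces the table by a combination $\Phi r=\sum_k r_k\phi_k$ of basis functions and obtains weights $\tilde r$ from a linear program. Its central guarantee is due to de Farias and Van Roy [3, Theorem 4.2]. If the basis functions span a Lyapunov function $V$ with drift coefficient $\beta_V<1$, and $c$ is the vector of state-relevance weights, then

$$\|J^*-\Phi\tilde r\|_{1,c}\le \frac{2c'V}{1-\beta_V}\,\min_r\|J^*-\Phi r\|_{\infty,1/V}. \tag{1}$$

This bound scales well with the number of states, but poorly with the horizon $\tau=1/(1-\alpha)$, where $\alpha$ is the discount factor. Since $1/(1-\beta_V)\ge\tau$, it certifies a small relative error only if the basis fits $J^*$ to relative accuracy well below $1/\tau$. It also requires a fit at every state, although its conclusion concerns an average.

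We address both limitations without changing the linear program. The results are these:

- For every problem covered by (1) and every integer $M\ge1$, the factor $1/(1-\beta_V)$ can be replaced by $1/(1-\beta_V^M)$, at the price of a term measuring how quickly the Bellman residual varies (Theorem 4.1). That term vanishes for $M=1$.

- For integer state vectors, we prove a bound in which the fitting error is measured in any $p$-norm and divided by the width of an averaging window (Theorem 4.2). Consider its consequence for a network of $d$ queues with infinite buffers, idling permitted, cost proportional to the number of jobs $|x|$, and $c(x)\propto\alpha^{|x|}$ with $\alpha\ge1/2$. For $1<p\le\infty$ and every shift-invariant span containing $\alpha^{-|x|/p}$,

$$\frac{\|J^*-\Phi\tilde r\|_{1,c}}{\|J^*\|_{1,c}}\le C_{p,d}\left(\frac{\inf_r\|J^*-\Phi r\|_{L^p(c)}}{\|J^*\|_{1,c}}\right)^{p/(2p+d)}. \tag{2}$$

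- The exponent in our queueing bound cannot be improved over the class of Lipschitz costs, for any $p$, $d$ or polynomial degree (Theorem 6.1). On the same examples, the earlier bounds can exceed the true error by a factor of order $\tau$.

Earlier improvements of (1) modify the program. Wang, O'Donoghue and Boyd [16] use $M$-step Bellman inequalities, and Beuchat, Georghiou and Lygeros [2] extend their bound to Lyapunov functions. Desai, Farias and Moallemi [5] allow constraint violations, priced by the state frequencies of an optimal policy. These are the results closest to ours, and Section 3 states them. Other work concerns average cost [4], exponential bases for networks [15], aggregated constraints [10], and the adaptive choice of weights [11] or basis functions [6]. Mou and Zhu [12] obtain horizon-free factors for a different task, projected policy evaluation of elliptic diffusions.

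Our proofs adapt two known ideas. Theorem 4.1 uses a one-sided, discrete form of the Landau–Kallman–Rota argument [7]. Theorem 4.2 averages translates of a subsolution, a device that Krylov [9] developed for finite-difference schemes; see also [1]. Convergence rates for polynomial subsolutions are known in deterministic continuous-time control [8, 13]. Here we apply the averaging to the fitted function as well as to $J^*$. This keeps the fit within the span and yields a comparison with the best approximation from the given basis.

Section 2 fixes notation, and Section 3 examines the role of the horizon in known bounds. Section 4 proves the new bounds. Section 5 applies them to queueing networks, and Section 6 establishes sharpness. We close with limitations and open questions.

## 2 The Control Problem and the Approximate LP

The state space $\mathcal S$ is finite or countable, and each state $x$ has a finite action set $\mathcal A_x$. Action $a$ has cost $g_a(x)$ and transition probabilities $P_a(x,y)$. Write

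$$T_aJ=g_a+\alpha P_aJ,\qquad (TJ)(x)=\min_{a\in\mathcal A_x}(T_aJ)(x).$$

An inequality involving $a$ is meant to hold for all $x\in\mathcal S$ and $a\in\mathcal A_x$. For a policy $u$, the operators $P_u$ and $T_u$ use action $u(x)$ at $x$.

Let $c$ be a probability distribution with positive components. We use the norms

$$\|J\|_{1,c}=\sum_{x\in\mathcal S}c(x)|J(x)|,\qquad \|J\|_{\infty,1/V}=\sup_{x\in\mathcal S}\frac{|J(x)|}{V(x)}.$$

A function $V$ with $\inf V>0$ is a *Lyapunov function* if

$$\beta_V=\sup_{x,a}\frac{\alpha (P_aV)(x)}{V(x)}<1.$$

Taking states where $V$ approaches its infimum shows that $\beta_V\ge\alpha$. We write $\beta$ when $V$ is understood.

We assume throughout that the costs and basis functions are bounded in absolute value by a multiple of some Lyapunov function $W$ with $c'W<\infty$. For finite $\mathcal S$ this is automatic. Then $T$ is a monotone contraction in $\|\cdot\|_{\infty,1/W}$ with fixed point $J^*$.

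The *approximate LP* is

$$\max\ c'\Phi r\quad\text{s.t.}\quad \Phi r\le T\Phi r.$$

Every feasible point satisfies $\Phi r\le T^n\Phi r\to J^*$. The program therefore minimizes $\|J^*-\Phi r\|_{1,c}$ over a closed subset of a finite-dimensional space, and it has a solution $\tilde r$ whenever it is feasible. We write

$$\mathrm{err}=\|J^*-\Phi\tilde r\|_{1,c}.$$

The next lemma isolates the feasibility argument of [3].

**Lemma 2.1.** *Let $G$ and a Lyapunov function $V$ lie in the span of $\Phi$. If $G-TG\le sV$ for a scalar $s\ge0$, then*

$$\mathrm{err}\le c'(J^*-G)+\frac{s\,c'V}{1-\beta}.$$

**Proof:** The function $\bar G=G-sV/(1-\beta)$ satisfies

$$\bar G-T_a\bar G=G-T_aG-\frac{s}{1-\beta}(V-\alpha P_aV)\le0.$$

It is therefore feasible, and $\mathrm{err}\le c'(J^*-\bar G)$. □

## 3 The Role of the Horizon

If the constraint is replaced by $\Phi r\le T^M\Phi r$, the error of the resulting program is at most

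$$\frac{2c'V}{1-\beta^M}\inf_r\|J^*-\Phi r\|_{\infty,1/V} \tag{3}$$

for every Lyapunov function $V$ in the span [2, Theorem 4.7]. Each constraint then involves an $M$-stage control problem.

For the smoothed program, let $u^*$ be an optimal policy and let $\mu'=(1-\alpha)c'(I-\alpha P_{u^*})^{-1}$. Given $\mu$, and with constants in the span, the error is at most

$$\inf_{r,\ Y\ge1}\|J^*-\Phi r\|_{\infty,1/Y}\left(c'Y+\frac{2(\mu'Y+1)(\beta_Y+1)}{1-\alpha}\right), \tag{4}$$

where the weight $Y$ need not be a Lyapunov function [5, Theorem 2 of the arXiv version].

Because $\|J\|_{1,c}\le c'V\,\|J\|_{\infty,1/V}$, the bounds (1), (3) and (4) are respectively at least

$$2\tau\inf_r\|J^*-\Phi r\|_{1,c},\qquad \frac{2\tau}{M}\inf_r\|J^*-\Phi r\|_{1,c},\qquad 2\tau\inf_r\|J^*-\Phi r\|_{1,\mu}. \tag{5}$$

No choice of weighting function removes the horizon from them.

Nor can the constant in (1) simply be lowered. Take two states that both lead to state 2, with costs $-(1+\alpha)$ and $1-\alpha$, and one constant basis function. Then $J^*=(-1,1)$ and the fitting error is 1, while the approximate LP makes errors $2\tau-2$ and $2\tau$. An improved bound must therefore use further information about the problem. In this example the Bellman residual changes abruptly in one step, and the bounds below exploit the absence of such changes.

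## 4 Error Bounds by Averaging

We first average over time, which gives a simple bound for arbitrary problems. We then average over states to obtain the main result.

### 4.1 A Bound for Arbitrary Problems

Fix a Lyapunov function $V$ and a vector $r$. Let $s=\Phi r-T\Phi r$, and let $u$ be greedy for $\Phi r$, so that $T_u\Phi r=T\Phi r$. Define

$$\epsilon(r)=\|J^*-\Phi r\|_{\infty,1/V},\qquad \ell(r)=\big\|\big(s-(\alpha/\beta)P_us\big)^+\big\|_{\infty,1/V}.$$

Thus $\ell(r)$ measures how far the residual can fall in one step. It does not involve $J^*$.

**Theorem 4.1.** *If the Lyapunov function $V$ is in the span of $\Phi$, then for every $r$ and every integer $M\ge1$,*

$$\mathrm{err}\le\frac{2c'V}{1-\beta^M}\,\epsilon(r)+\frac{(M-1)\,c'V}{2(1-\beta)}\,\ell(r). \tag{6}$$

*In particular,*

$$\mathrm{err}\le2c'V\left(\epsilon(r)+\frac{\sqrt{\epsilon(r)\ell(r)}}{1-\beta}\right). \tag{7}$$

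**Proof:** We suppress the argument $r$. The matrix $Q=(\alpha/\beta)P_u$ is nonnegative, and $QV\le V$. Iterating $s\le Qs+\ell V$ gives $s\le Q^ts+t\ell V$. Average these inequalities over $0\le t<M$ with weights proportional to $\beta^t$. The weights decrease, so the mean of $t$ is at most $(M-1)/2$, and

$$s\le\frac{1-\beta}{1-\beta^M}\sum_{t<M}\alpha^tP_u^ts+\frac{M-1}{2}\,\ell V.$$

Put $\delta=\Phi r-J^*$. Since $J^*\le T_uJ^*$, we have $s\le(I-\alpha P_u)\delta$. Hence

$$\sum_{t<M}\alpha^tP_u^ts\le\delta-\alpha^MP_u^M\delta\le(1+\beta^M)\epsilon V.$$

Lemma 2.1 with $G=\Phi r$, together with $c'(J^*-\Phi r)\le\epsilon\,c'V$, now gives (6).

For (7), note that $1-\beta^M\ge M(1-\beta)\beta^M$, so

$$\frac1{1-\beta^M}\le1+\frac1{M(1-\beta)}.$$

Take $M=\lceil2\sqrt{\epsilon/\ell}\,\rceil$. If $\epsilon=0$ take $M=1$, and if $\ell=0$ let $M\to\infty$. □

The case $M=1$ is (1). For larger $M$, the one-step program inherits the constant in (3), up to the second term of (6). If $\ell(r)=O((1-\beta)^2)$, the factor $1/(1-\beta)$ disappears from (7). Two drawbacks remain:

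1. The quantity $\ell(r)$ depends on the fitted function. It may grow with the richness of the basis, and it may be large at boundaries where the available actions change.
2. The fitting error is still measured in a maximum norm.

### 4.2 A Bound in Averaged Norms

Suppose that $\mathcal S\subseteq\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$. We write $|x|$ for the $\ell_1$ norm, $e_i$ for the unit vectors, $\mathbf 1$ for their sum, and $\wedge$ for the componentwise minimum. Let $R$ bound both $|(y-x)^+|$ and $|(x-y)^+|$ whenever $P_a(x,y)>0$.

We take the basis functions to be defined on all of $\mathbb N^d$, and we fix any extension of $J^*$ to $\mathbb N^d$. The symbol $\|\cdot\|_p$ denotes the unweighted $\ell_p$ norm on $\mathbb N^d$.

For an integer $L\ge1$, let $Z$ have independent coordinates, each the sum of two independent uniform variables on $\{0,\dots,L-1\}$. Define

$$(S_Lf)(x)=\mathrm E\,f(x+Z).$$

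A span is *shift-invariant* if it is closed under $f\mapsto f(\cdot+e_i)$ for every $i$. Such a span is preserved by every $S_L$. Examples are the polynomials of degree at most $k$, spans of exponentials, and sums and products of these spaces.

With $F=S_LJ^*$, define

$$\omega_L=\|(F-TF)^+\|_{\infty,1/V}+(1-\alpha)\|(J^*-F)^+\|_{\infty,1/V},$$

$$\Gamma_L=\sup_{x\in\mathbb N^d}\frac{V(x+(2L-2)\mathbf 1)}{V(x)},\qquad \gamma_L=2\min\Big\{1,\ 1-\alpha+\frac{2R}{L}\Big\}.$$

The term $\omega_L$ is the price of averaging $J^*$. Section 5 bounds it in terms of the problem data.

**Theorem 4.2.** *Suppose that the span of $\Phi$ is preserved by $S_L$ and contains a Lyapunov function $V$ that is positive and nondecreasing on $\mathbb N^d$, with $\Gamma_L<\infty$. Then, for every $1\le p\le\infty$,*

$$\mathrm{err}\le\frac{c'V}{1-\beta}\left(\omega_L+\frac{\gamma_L\Gamma_L}{L^{d/p}}\,\inf_r\Big\|\frac{J^*-\Phi r}{V}\Big\|_p\right). \tag{8}$$

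The proof rests on two lemmas, both proved in the appendix. In each, $f$ is a function with $\|f/V\|_p<\infty$, and

$$D=S_Lf,\qquad \sigma=\Gamma_LL^{-d/p}\|f/V\|_p.$$

The first says that averaging turns a bound in the $p$-norm into pointwise bounds on values and increments.

**Lemma 4.1.** *For all $x\in\mathbb N^d$ and all $i$,*

$$|D(x)|\le\sigma V(x),\qquad |D(x+e_i)-D(x)|\le\frac2L\,\sigma V(x+e_i).$$

The second says that an averaged function has little effect on the constraints.

**Lemma 4.2.** $\ |D-\alpha P_aD|\le(\gamma_L-1+\beta)\,\sigma V.$

**Proof of Theorem 4.2:** Fix $r$ for which the norm in (8) is finite, and apply the lemmas to $f=J^*-\Phi r$. The function $G=S_L\Phi r=F-D$ lies in the span. Let $\omega'$ and $\omega''$ be the two norms in the definition of $\omega_L$, which we may assume finite. By Lemma 4.2,

$$G-T_aG=(F-T_aF)-(D-\alpha P_aD)\le\big(\omega'+(\gamma_L-1+\beta)\sigma\big)V.$$

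By Lemma 4.1, $c'(J^*-G)\le(\omega''+\sigma)\,c'V$. Lemma 2.1 then gives

$$\mathrm{err}\le\frac{c'V}{1-\beta}\big(\omega'+(1-\beta)\omega''+\gamma_L\sigma\big).$$

Use $1-\beta\le1-\alpha$ and take the infimum over $r$. □

For $L=1$ we have $S_1=I$, $\omega_1=0$, $\Gamma_1=1$ and $\gamma_1\le2$, so $p=\infty$ recovers (1). Larger windows remove the two drawbacks listed above:

1. No regularity of the fitted function is needed. Given $V$, the term $\omega_L$ does not depend on the basis, while $\gamma_L$ decreases like $1/L$ until $L$ reaches the scale of the horizon.
2. The fit may be measured by an average, such as a mean-square error.

For a shift-invariant span, $L$ appears only in the analysis, and a single solution $\tilde r$ satisfies (8) for all $L$. An arbitrary basis can be handled by solving the approximate LP with $V,S_L\phi_1,\dots,S_L\phi_K$. The same proof gives (8), with the fitting error of the original basis on the right.

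## 5 Application to Queueing Networks

Consider $d$ queues with buffer size $B\le\infty$, so that $\mathcal S=\{x\in\mathbb N^d:x\le B\mathbf 1\}$. An event $(i,j)$, with $0\le i,j\le d$, moves a job from $i$ to $j$. Index 0 denotes the outside world, $e_0=0$, and $(0,0)$ is the null event.

A control $b$, chosen from a finite set, has cost $g_b(x)$ and triggers one event according to a distribution $q_b(x;\cdot)$. An action is a pair $(b,I)$, where $I$ is a set of idled queues that includes all empty ones. Event $(i,j)$ has increment $w=0$ if $i\in I$, and $w=e_j-e_i$ otherwise. The next state is $(x+w)\wedge B\mathbf 1$.

This model covers scheduling, routing, admission and service-rate control, and it has $R=1$. We extend $J^*$ by $J^*(x)=J^*(x\wedge B\mathbf 1)$. Let $\lambda\le1$ bound the probability of an external arrival.

### 5.1 The Price of Averaging

We assume that $|g_b(x)-g_b(y)|\le h|x-y|/d$ for some $h>0$. The cost $|x|/d$ used in [3] has $h=1$. We also assume one of the following:

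- **(a)** The event probabilities do not depend on the state, and each $g_b$ is nondecreasing.
- **(b)** $B=\infty$, and $\sum_{i,j}|q_b(x;i,j)-q_b(y;i,j)|\le|x-y|/(4\tau)$ for all $b,x,y$.

An action available at $x$ remains available when jobs are added. Upward translates of $J^*$ therefore nearly satisfy the constraints, even at the boundary. The next lemma, proved in the appendix, quantifies this.

**Lemma 5.1.** *If $V\ge1$, then $\omega_L\le4h(L-1)$. In case (b), moreover, $|J^*(x)-J^*(y)|\le2\tau h|x-y|/d$.*

### 5.2 Geometric State-Relevance Weights

Fix $2\le m\le\tau$ and put $\xi=1-1/m$. Let $\nu(x)=m^{-d}\xi^{|x|}$ on $\mathbb N^d$, and let $c$ be $\nu$ conditioned on $\mathcal S$. These are the geometric weights used in [3]. For $1<p\le\infty$, define

$$V(x)=\xi^{-|x|/p},\qquad \chi=\frac{\lambda(\tau-1)}{p(m-1)},\qquad \theta=\frac1{2+d/p},\qquad \eta=\frac{\inf_r\|J^*-\Phi r\|_{L^p(\nu)}}{hm^2}.$$

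**Theorem 5.1.** *Suppose that the span of $\Phi$ is shift-invariant and contains $V$. If $\chi<1$ and $\eta\le1$, then*

$$\mathrm{err}\le C\,h\tau m\,\eta^{\theta},\qquad C=\frac{4+7\cdot16^{d/p}}{(1-1/p)^d\,(1-\chi)}. \tag{9}$$

*If $m=\tau$, then $\chi\le1/p$. If in addition $p\ge2d$, then $C\le128$.*

**Proof:** We bound the terms of (8) in turn. Only external arrivals increase $|x|$, and $\xi^{-1/p}\le1+1/(p(m-1))$. Hence

$$\beta\le\alpha+\frac{\alpha\lambda}{p(m-1)}=\alpha+\frac{\chi}{\tau},\qquad\text{so}\qquad \frac1{1-\beta}\le\frac{\tau}{1-\chi}.$$

Conditioning each coordinate to be at most $B$ can only lower the mean of $V$. Since $\xi^{1-1/p}\le1-(1-1/p)(1-\xi)$,

$$c'V\le\left(\frac{1-\xi}{1-\xi^{1-1/p}}\right)^d\le(1-1/p)^{-d}.$$

Also, $\|f/V\|_p=m^{d/p}\|f\|_{L^p(\nu)}$ for every $f$.

Choose $L=\max\{1,\lceil m\eta^\theta\rceil\}$, so that $L-1\le m\eta^\theta\le L$. From $L-1\le m$ and $\xi^{-m}\le4$ we get $\Gamma_L\le16^{d/p}$. From $L\le3\tau/2$ we get $\gamma_L\le7/L$. By Lemma 5.1, the parenthesis in (8) is at most

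$$4h(L-1)+7\cdot16^{d/p}\,hm\Big(\frac mL\Big)^{1+d/p}\eta\ \le\ \big(4+7\cdot16^{d/p}\big)\,hm\,\eta^\theta,$$

because $1-\theta(1+d/p)=\theta$. This proves (9). The last claim follows from $(1-1/p)^d\ge1-d/p$. □

To obtain (2), take $B=\infty$, cost $|x|/d$ and $m=\tau$. The number of jobs changes by at most one per step. If $x_0\sim c$, the expected cost at time $t$ therefore lies between $(\tau-1-t)^+$ and $\tau-1+t$. Using $\alpha^t\ge1/4$ for $t\le\tau$, we find

$$\tau^2/32\le\|J^*\|_{1,c}\le2\tau^2.$$

Substitution in (9) gives (2) when $\eta\le1$. When $\eta>1$, the ratio on the right of (2) exceeds $1/2$, while the left side is at most 1 because $r=0$ is feasible. Thus (2) holds in both cases, with an absolute constant for $p\ge2d$.

### 5.3 Polynomial Basis Functions

For $p=2$, the fitting error can be estimated by expanding in Meixner polynomials. This standard argument is recalled in the appendix.

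**Lemma 5.2.** *If $|f(x)-f(y)|\le\Lambda|x-y|$ on $\mathbb N^d$, then some polynomial of degree at most $k$ is within $\Lambda m\sqrt{d/(k+1)}$ of $f$ in $L^2(\nu)$.*

**Corollary 5.1.** *Let $B=\infty$ and $m=\tau\ge2$. Let the basis span $\alpha^{-|x|/2}$ and the polynomials of degree at most $k$, where $k\ge3$. Then*

$$\mathrm{err}\le C_d\,h\tau^2\,k^{-1/(d+4)},$$

*where $C_d$ depends only on $d$.*

**Proof:** For $B=\infty$, case (a) is contained in case (b). Lemmas 5.1 and 5.2 give $\eta\le2/\sqrt{d(k+1)}\le1$. Apply Theorem 5.1 with $\theta=2/(d+4)$. □

With cost $|x|/d$, the degree needed for a prescribed relative accuracy is therefore bounded independently of the discount factor and of the arrival and service rates.

## 6 On the Sharpness of the Bounds

In this section $B=\infty$, and $m=\tau\ge2$ is an integer. The basis spans $V=\alpha^{-|x|/p}$ and the polynomials of degree at most $k$, where $k\ge1$. The growth assumption of Section 2 holds with $W=V$ if $p<\infty$, and with $W=\alpha^{-|x|/2}$ if $p=\infty$.

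For $z\in\mathbb N^d$, let $(\Theta_zf)(x)=f(x+z)$. The operator

$$N_z=(I-\Theta_z)^{k+1}\big(I-\alpha^{|z|/p}\Theta_z\big)$$

annihilates the span. It has the form $I+\sum_{j=1}^{k+2}a_j\Theta_z^j$ with $|a_j|\le2^{k+2}$.

### 6.1 A Matching Lower Bound

**Theorem 6.1.** *For all $d,k\ge1$ there is $\kappa>0$ with the following property. For every $1<p\le\infty$ and all integers $\tau\ge2$ and $1\le n\le\tau$, some network satisfying (a) with $h=1$ has*

$$\eta\le(n/\tau)^{2+d/p}\qquad\text{and}\qquad \mathrm{err}\ge\kappa\,\tau n.$$

*Consequently, (9) fails if $\theta$ is replaced by a larger exponent, even with a constant depending on $d$, $p$ and $k$.*

**Proof:** Let there be one control, under which a job arrives at queue 1 in every period. Then $P=\Theta_{e_1}$. Define

$$f(x)=\frac{((n-|x|)^+)^2}{8d},\qquad \psi=f-\alpha Pf,\qquad A(x)=\frac{|x|}{2d}+\psi(0),\qquad g=A-\psi.$$

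For $|x|\ge n$ we have $\psi(x)=0$. For $|x|<n$,

$$8d\,\psi(x)=2(n-|x|)-1+(1-\alpha)(n-|x|-1)^2.$$

Thus $\psi\ge0$ and $\psi(0)\ge n/(8d)$. When $|x|$ increases by one, $\psi$ decreases by an amount between 0 and $1/(2d)$. So $g$ is nondecreasing and satisfies the Lipschitz condition with $h=1$.

We have $J^*=(I-\alpha P)^{-1}A-f$, and the first term is affine. The function $f$ is at most $n^2$ and is supported on at most $n^d$ states, each of $\nu$-mass at most $\tau^{-d}$. This gives the bound on $\eta$.

Now let $U=A-(I-\alpha P)\Phi\tilde r$. This function lies in the span, and feasibility says that $U\ge\psi\ge0$. Moreover,

$$\mathrm{err}=\tau\,\mu'(U-\psi),\qquad \mu(x)=\frac1\tau\sum_{t=0}^{x_1}\alpha^tc(x-te_1)=\frac{x_1+1}{\tau}\,c(x).$$

Since $N_zU=0$, every $z$ satisfies

$$\frac n{8d}\le U(0)\le2^{k+2}\sum_{j=1}^{k+2}U(jz).$$

Average this inequality over $z\in\{\tau,\dots,2\tau-1\}^d$. At each point $jz$ we have $\psi=0$, and $\mu\ge\tau^{-d}16^{-d(k+2)}$ because $\alpha^\tau\ge1/4$. For fixed $j$ these points are distinct. Therefore

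$$\frac n{8d}\le(k+2)\,2^{k+2}\,16^{d(k+2)}\,\frac{\mathrm{err}}{\tau},$$

which is the lower bound. The final assertion follows by letting $n/\tau\to0$. □

### 6.2 Comparison with Earlier Bounds

We evaluate the expressions (1), (3) and (4) on this family, with $d=1$ and $k,p$ fixed. The shift $\Theta_\tau$ has norm at most 4 on both $L^1(c)$ and $L^1(\mu)$. Since $\Theta_\tau f=0$, we have $N_\tau(\Phi r-J^*)=f$. In either norm, then,

$$\|J^*-\Phi r\|\ge5^{-k-2}\|f\|\qquad\text{for all }r.$$

Direct summation gives $\|f\|_{1,c}\asymp n^3/\tau$ and $\|f\|_{1,\mu}\asymp n^4/\tau^2$. Combining these estimates with (5) yields Table 1.

| Quantity | General $n$ | $n=\lceil\tau^{3/4}\rceil$ |
|---|---|---|
| Size of the cost-to-go, $c'J^*$ | $\asymp\tau^2$ | $\asymp\tau^2$ |
| Lyapunov bound (1) | $\gtrsim n^3$ | $\gtrsim\tau^{9/4}$ |
| $M$-step bound (3) | $\gtrsim n^3/M$ | $\gtrsim\tau^{9/4}/M$ |
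| Smoothed LP bound (4) | $\gtrsim n^4/\tau$ | $\gtrsim\tau^2$ |
| New bound (9), and the true error | $\asymp\tau n$ | $\asymp\tau^{7/4}$ |

Table 1: Orders of magnitude for the networks of Theorem 6.1. The lower estimates hold for every admissible weighting function.

In the last column, with $M$ fixed, only (9) shows that the relative error tends to zero. When $n$ is a fixed fraction of $\tau$, the bounds (1) and (4) exceed (9) by a factor of order at least $\tau$.

The gap also appears with linear cost. Consider one queue with no arrivals, one service completion per period, and $g(x)=x$. Then

$$J^*(x)=\tau x-\alpha\tau^2+\tau^2\alpha^{x+1}.$$

The operator $N_\tau$ multiplies $\alpha^x$ by at least $2^{-k-2}$, so $\|J^*-\Phi r\|_{1,c}\ge10^{-k-2}\tau^2/3$ for every $r$. Also $\mu(x)\ge(1-\alpha)\sum_t\alpha^tc(x+t)\ge c(x)/2$. For every fixed degree, (1) and (4) thus grow at least like $\tau^3$, whereas Corollary 5.1 gives $O(\tau^2k^{-1/5})$.

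## 7 Closing Remarks and Open Questions

We have extended the Lyapunov bound (1) in two ways, and the optimized form of each extension is never weaker than (1). For queueing networks, the second removes both the horizon factor and the maximum norm. The cost is a fractional power of the fitting error, which Theorem 6.1 shows to be unavoidable.

The horizon-free conclusion has a definite scope. It concerns weights with $m$ of order $\tau$. For finite buffers, the fitting error is that of the extension of $J^*$ to $\mathbb N^d$. If idling is forbidden, the program has fewer constraints, so (9) still holds after adding the resulting increase in $c'J^*$. The bounds (3) and (4) concern different programs and can be smaller than ours on other instances. Our constants have not been optimized and, as in [3], we assume that the approximate LP is solved exactly.

Several questions remain. Is a larger exponent possible when costs are restricted to be linear? Does an analogous bound hold in heavy traffic, where the relevant queue lengths are of order $\sqrt\tau$? Can the loss of a policy derived from $\Phi\tilde r$ be bounded uniformly in the horizon as well?

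## References

[1] G. Barles and E.R. Jakobsen. On the convergence rate of approximation schemes for Hamilton–Jacobi–Bellman equations. *Mathematical Modelling and Numerical Analysis*, 36(1):33–54, 2002.

[2] P.N. Beuchat, A. Georghiou, and J. Lygeros. Performance guarantees for model-based approximate dynamic programming in continuous spaces. arXiv:1602.07273.

[3] D.P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 51(6):850–865, 2003. Theorem 4.2 of the preprint is Theorem 3 of the journal version.

[4] D.P. de Farias and B. Van Roy. A cost-shaping linear program for average-cost approximate dynamic programming with performance guarantees. *Mathematics of Operations Research*, 31(3):597–620, 2006.

[5] V.V. Desai, V.F. Farias, and C.C. Moallemi. Approximate dynamic programming via a smoothed linear program. *Operations Research*, 60(3):655–674, 2012. arXiv:0908.0506.

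[6] M. Fathi and C.-G. Lee. Approximate dynamic programming with basis function learning. arXiv:2611.24737, 2026.

[7] R.R. Kallman and G.-C. Rota. On the inequality $\|f'\|^2\le4\|f\|\,\|f''\|$. In *Inequalities II*. Academic Press, 1970.

[8] M. Korda, D. Henrion, and C.N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. arXiv:1609.02762, 2016.

[9] N.V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, 117:1–16, 2000.

[10] C. Lakshminarayanan, S. Bhatnagar, and C. Szepesvári. A linearly relaxed approximate linear program for Markov decision processes. arXiv:1704.02544, 2017.

[11] S. Li, A.A. Cire, A. Diamant, and V. Sarhangian. Dual-based weight selection for approximate linear programming. arXiv:2608.24629, 2026.

[12] W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966, 2024.

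[13] C. Schlosser, M. Tacchi, and A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.

[14] P. Schweitzer and A. Seidmann. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, 110:568–582, 1985.

[15] M.H. Veatch. Approximate linear programming for networks: Average cost bounds. *Computers & Operations Research*, 63:32–45, 2015.

[16] Y. Wang, B. O'Donoghue, and S. Boyd. Approximate dynamic programming via iterated Bellman inequalities. *International Journal of Robust and Nonlinear Control*, 25(10):1472–1496, 2015.

## A Proofs

**Proof of Lemma 4.1:** Let $X$ be a random point of $\mathbb N^d$ whose point masses are at most $L^{-d}$, and suppose that $V(X)\le\bar V$. By Jensen's inequality, or directly when $p=\infty$,

$$\mathrm E|f(X)|\le\bar V\,L^{-d/p}\|f/V\|_p. \tag{10}$$

The law $\rho$ of each coordinate of $Z$ is supported on $\{0,\dots,2L-2\}$ and bounded by $1/L$. Taking $X=x+Z$ and $\bar V=\Gamma_LV(x)$ proves the first claim.

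Next, $|\rho(t)-\rho(t-1)|$ equals $L^{-2}$ for $0\le t\le2L-1$ and vanishes otherwise. Hence

$$|D(x+e_i)-D(x)|\le\frac2L\,\mathrm E|f(x+Z')|,$$

where $Z'$ is $Z$ with its $i$th coordinate replaced by an independent uniform variable on $\{0,\dots,2L-1\}$. Since $x+Z'\le x+e_i+(2L-2)\mathbf 1$, inequality (10) applies with $\bar V=\Gamma_LV(x+e_i)$. □

**Proof of Lemma 4.2:** The bound $|D|\le\sigma V$ gives $|D-\alpha P_aD|\le(1+\beta)\sigma V$. This is the claim when $\gamma_L=2$.

For the other case, suppose that $P_a(x,y)>0$. Join $x\wedge y$ to each of $x$ and $y$ by an increasing path of at most $R$ unit steps. Lemma 4.1 and the monotonicity of $V$ give

$$|D(x)-D(y)|\le\frac{2R}{L}\,\sigma\,(V(x)+V(y)).$$

Consequently,

$$|D-\alpha P_aD|\le(1-\alpha)|D|+\alpha|D-P_aD|\le\Big(1-\alpha+\frac{2R(\alpha+\beta)}L\Big)\sigma V.$$

Since $\alpha\le\beta<1$, the coefficient is at most $2(1-\alpha)+4R/L-(1-\beta)$. □

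**Proof of Lemma 5.1:** Write $J_z=J^*(\cdot+z)$, so that $F=\mathrm EJ_Z$. We use three facts: $\mathrm E|Z|=d(L-1)$, each $T_a$ is affine, and $T^n0\to J^*$ pointwise.

*Case (a).* We first show that $T$ preserves nondecreasing functions. Let $x\le y$, and let $(b,I)$ be an action at $y$. At $x$, use the same control and also idle the queues that are empty there. An event has the same increment at both states unless its source $i$ is newly idled. In that case $x_i=0<y_i$, so $x\le(y-e_i+e_j)\wedge B\mathbf 1$. Successor states are thus ordered for every event, and so are the costs. It follows that $J^*$ is nondecreasing, and hence $F\ge J^*$.

Now let $a=(b,I)\in\mathcal A_x$ and $y=(x+z)\wedge B\mathbf 1$. Then $a\in\mathcal A_y$, and each increment $w$ satisfies

$$(y+w)\wedge B\mathbf 1\le(x+w+z)\wedge B\mathbf 1=\big(((x+w)\wedge B\mathbf 1)+z\big)\wedge B\mathbf 1.$$

By monotonicity,

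$$J_z(x)=J^*(y)\le(T_aJ^*)(y)\le(T_aJ_z)(x)+h|z|/d.$$

Averaging over $z$ gives $F-T_aF\le h(L-1)$. Hence $\omega_L\le h(L-1)$.

*Case (b).* Put $\Lambda=2\tau h/d$. Suppose that $J$ is $\Lambda$-Lipschitz, and let $y=x+e_l$. Every action at $x$ is available at $y$. Every action at $y$ becomes available at $x$ once queue $l$ is idled, if it is empty there.

For actions matched in either way, the successor states under each event are at distance at most one. Indeed, when the increments differ, the successors are $x$ and $x+e_j$ for some $j$. Increments have length at most two, so replacing $q_b(y;\cdot)$ by $q_b(x;\cdot)$ changes the expected value of $J$ by at most $2\Lambda/(4\tau)$. Therefore

$$|(TJ)(y)-(TJ)(x)|\le\frac hd+\alpha\Lambda+\frac{\Lambda}{2\tau}=\Lambda.$$

It follows that $J^*$ is $\Lambda$-Lipschitz, and so $(1-\alpha)(J^*-F)\le2h(L-1)$.

Finally, use an action $a\in\mathcal A_x$ at the state $x+z$. Comparing costs and event probabilities at the two states gives

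$$J_z(x)\le(T_aJ_z)(x)+\frac{h|z|}d+\frac{2\Lambda|z|}{4\tau}=(T_aJ_z)(x)+\frac{2h|z|}d.$$

Thus $F-T_aF\le2h(L-1)$, and $\omega_L\le4h(L-1)$. □

**Proof of Lemma 5.2:** Write $\nabla_if(x)=f(x+e_i)-f(x)$. For functions of polynomial growth, define

$$\mathcal D(f,\varphi)=\sum_x\nu(x)\sum_i\xi(x_i+1)\,\nabla_if(x)\,\nabla_i\varphi(x),$$

$$(\mathcal L\varphi)(x)=\sum_i\big[x_i\nabla_i\varphi(x-e_i)-\xi(x_i+1)\nabla_i\varphi(x)\big],$$

where the first term in brackets is zero if $x_i=0$. Since $\xi\nu(x)=\nu(x+e_i)$, summation by parts gives $\mathcal D(f,\varphi)=\langle f,\mathcal L\varphi\rangle$ in $L^2(\nu)$. In particular, $\mathcal L$ is symmetric on polynomials.

The operator $\mathcal L$ multiplies a monomial of degree $j$ by $j/m$, up to terms of lower degree. It therefore acts as multiplication by $j/m$ on the polynomials of degree at most $j$ that are orthogonal to all polynomials of lower degree. Let $f_j$ be the orthogonal projection of $f$ onto that space. Expanding $\mathcal D(f-\varphi,f-\varphi)\ge0$ with $\varphi=\sum_{j\le n}f_j$, and letting $n\to\infty$, gives

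$$\sum_j\frac jm\|f_j\|_{L^2(\nu)}^2\le\mathcal D(f,f)\le\Lambda^2dm.$$

Polynomials are dense in $L^2(\nu)$ because $\nu$ has a finite exponential moment. Hence

$$\Big\|f-\sum_{j\le k}f_j\Big\|_{L^2(\nu)}^2=\sum_{j>k}\|f_j\|_{L^2(\nu)}^2\le\frac{\Lambda^2dm^2}{k+1}.\qquad\square$$
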